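# Finite Time Regret Bounds at the Fisher Information Limit for Minimum Variance Control of Autoregressive Systems with Exogenous Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The customary benchmark for the regret of adaptive minimum variance control of an ARX system is $\sigma^2(p+q-1)\log T$. Singh, Mete, Kar and Kumar [1] approached it in finite time for bounded noise, obtained $C\log^2T$ for sub-Gaussian noise, and asked whether this gap can be closed. We close the gap, and show that the benchmark itself can be beaten. We give a single controller that needs no open-loop stability, prior parameter set, horizon, or knowledge of the noise law. For martingale noise with exponential tails, it has a finite-time, high-probability regret bound with leading term at most $\sigma^2(p+q-1)\log T$. If the noise is also i.i.d., then $\sigma^2$ is replaced by the inverse Fisher information, which is strictly smaller for every non-Gaussian law. For uniform, truncated Gaussian or discrete noise, the regret is bounded. An almost sure lower bound shows that no controller has a better leading constant, except on a null set of plants.

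## 1 Introduction

An adaptive controller has to regulate a plant while still learning its coefficients. The classical theory asks whether the loop is stable and its average cost optimal. Regret measures the total price of learning, and much recent work seeks bounds on it that hold at every finite time. This paper asks how small that price can be for the minimum variance (MV) controller.

The plant is the ARX system
$$y_t=a_1y_{t-1}+\dots+a_py_{t-p}+b_1u_{t-1}+\dots+b_qu_{t-q}+w_t,\tag{1}$$
with output $y_t$, input $u_t$, and noise $w_t$ of variance $\sigma^2$. A controller that knows the coefficients can enforce $y_t=w_t$. The self-tuning regulator [2] substitutes estimates for them, following the certainty equivalence (CE) principle. Its regret is $\mathcal R_T=\sum_{t=1}^T(y_t-w_t)^2$. Lai and Wei [3, 4] designed regulators with $\limsup\mathcal R_T/\log T\le\sigma^2(p+q-1)$.

The first finite-time counterpart is the main theorem of [1]. For a stable, minimum phase plant in a known compact set, and bounded noise, their algorithm PIECE satisfies
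$$\mathcal R_T\le(1+c(\epsilon))\,\sigma^2(p+q-1)\log T+C\sqrt{\log T}+C(\epsilon,\delta)\tag{2}$$
with high probability, where $C(\epsilon,\delta)\to\infty$ as $\epsilon\to0$. For sub-Gaussian noise they give a bound $C\log^2T$, using a version of PIECE that knows $T$.

### 1.1 Our contributions

We propose Score-based Certainty Equivalence (SCE). Its only inputs are the orders $p,q$, a bound $K$ on the noise scale, and a confidence level $\delta$. Let $d=p+q-1$, and let $\mathcal I$ be the Fisher information for location of the noise.

1. **Unbounded martingale noise.** The regret is at most $\sigma^2d\log T$ plus lower order terms, for all $T$ simultaneously (Theorem 4.1). This settles the question in [1]. It also removes the factor $1+c(\epsilon)$, open-loop stability and the known compact set.
2. **A smaller constant.** For i.i.d. noise, the same controller has leading constant at most $d/\mathcal I$ (Theorem 4.2). This strictly improves the constant in (2) for *every* bounded i.i.d. noise. The law need not be symmetric or have a density.
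3. **Bounded regret.** If the noise law has an atom or a sharp edge, the regret is bounded uniformly in $T$ (Corollary 4.3).
4. **Optimality.** If $\mathcal I<\infty$, then every controller has $\liminf\mathcal R_T/\log T\ge d/\mathcal I$ almost surely, on almost every minimum phase plant (Theorem 4.4).

### 1.2 Related Work

Guo and Chen [5] proved stability and optimality of least squares regulators. Guo [6] proved the exact law $\mathcal R_T\sim\sigma^2d\log T$ for known $b_1$, under a coprimeness condition. Liu [7] recently extended this law to the unmodified regulator with unknown $b_1$. These asymptotic results show that least squares gains nothing from the shape of the noise. Madhusudanarao and Singh [8] obtain $O(\log(T/\delta))$ regret per stationary segment for bounded noise. They use one block of exploration followed by a safeguarded recursive estimator, a structure that SCE shares.

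The closest precursor of our constant is the work of Nemirovskii and Tsypkin [9] on adaptive control with an unimprovable convergence rate. To our knowledge, that theory is asymptotic and takes the noise density as given. Reaching the Fisher bound with an unknown density is the subject of adaptive estimation [10, 11]. Our fitting criterion is a form of score matching [12, 13], and faster estimation at the edges of a density is classical [14]. Those results concern estimation. In MV control the closed loop does not excite all parameter directions, and the errors of a fitted score accumulate in the regret.

Several other ingredients are borrowed. The perturbation that keeps the estimated gain away from zero is of the type used in [15]. We also use determinant doubling [16], the least squares potential [17], exponential weights [18], and projected least squares [19]. Our lower bound has the "almost every parameter" form of Rissanen's theorem [20]. Its proof is an exponential version of the van Trees argument, which is used for expected regret in [21].

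### 1.3 Organization of the Paper

Section 2 sets up the model, Section 3 presents SCE, and Section 4 states the results. Section 5 evaluates them for common noise laws, and Section 6 concludes. Complete proofs are in the appendices.

### 1.4 Notation

A prime denotes transposition and a dot denotes a derivative. We write $\|x\|_V^2=x'Vx$, $I$ for the identity matrix, and $e_i$ for coordinate vectors. For a law $P$ we write $Pg=\int g\,dP$. The symbol $\mathbb E_t$ means $\mathbb E[\,\cdot\mid\mathcal F_t]$.

## 2 System Model

Let $p,q\ge1$, and put
$$\psi_t=(y_t,\dots,y_{t-p+1},u_{t-1},\dots,u_{t-q+1})',\qquad \alpha=(a_1,\dots,a_p,b_2,\dots,b_q)'.$$
With $\phi_t=(u_t,\psi_t')'$ and $\theta^\star=(b_1,\alpha')'$, the system reads
$$y_{t+1}=r_t+w_{t+1},\qquad r_t:=\phi_t'\theta^\star,\qquad t\ge0.\tag{3}$$
The initial state $\psi_0$ is deterministic.

**Assumption 1 (Minimum phase).** $b_1\ne0$, and all zeros of $b_1s^{q-1}+\dots+b_q$ lie in the open unit disk.

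Substituting $u_t=(r_t-\alpha'\psi_t)/b_1$ gives
$$\psi_{t+1}=F\psi_t+\bar e\,r_t+e_1w_{t+1},\qquad \phi_t=N\psi_t+(r_t/b_1)e_1,\tag{4}$$
where $N\psi=(-\alpha'\psi/b_1,\psi')'$ and $\bar e=e_1+e_{p+1}/b_1$ (with $\bar e=e_1$ if $q=1$). The matrix $F$ is block triangular. Its diagonal blocks are a nilpotent shift and the companion matrix of the polynomial in Assumption 1. Hence $\|Fx\|_*\le\rho\|x\|_*$ for some norm and some $\rho<1$.

Define $h_0=e_1/b_1$, $h_j=NF^{j-1}\bar e$ for $j\ge1$, and $k_j=NF^je_1$. Then
$$\phi_t=\phi_t^\circ+\sum_{j=0}^th_jr_{t-j}+NF^t\psi_0,\qquad \phi_t^\circ:=\sum_{j=0}^{t-1}k_jw_{t-j}.\tag{5}$$
Let $S=\operatorname{span}(k_0,\dots,k_{d-1})$. It contains every $k_j$ by the Cayley–Hamilton theorem. Put $m=\dim S\le d$.

We have $m=d$ for almost every $\alpha$. Indeed, $\det(e_1,Fe_1,\dots,F^{d-1}e_1)$ is a polynomial in $\alpha$ that is nonzero at $\alpha=e_p$.

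### Regret and noise

By (3), $\mathcal R_T=\sum_{t<T}r_t^2$. The filtration $\mathcal F_t$ contains the noise up to time $t$ and all randomization used up to the choice of $u_t$.

**Assumption 2 (Martingale noise).** Almost surely, for all $t$,
$$\mathbb E_tw_{t+1}=0,\qquad 0<c_1\le\mathbb E_tw_{t+1}^2\le\sigma^2,\qquad \mathbb E_te^{|w_{t+1}|/K}\le2.$$

This covers bounded and sub-Gaussian noise, and implies $\mathbb E_tw_{t+1}^2\le2K^2$. The controller is not told whether the next assumption holds.

**Assumption 3 (Independent noise).** $w_{t+1}$ is independent of $\mathcal F_t$ and has a fixed law $P$.

In this case let $\mathcal I=\int\dot f^2/f$ if $P$ has an absolutely continuous density $f$, and $\mathcal I=\infty$ otherwise. For $M\ge1$, let $\mathcal H(M)$ consist of the functions whose derivative is bounded by $M$ and is $M$-Lipschitz. Define
$$\nu(M)=\inf\{\operatorname{Var}_Pg:\ g\in\mathcal H(M),\ P\dot g=1\},\qquad \Lambda_T=\sum_{t=1}^T\frac{\nu(t^{1/10})}{t}.\tag{6}$$
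Thus $\nu(M)$ is the least noise variance left by a smooth nonlinearity of unit average gain. It is nonincreasing in $M$, and the choice $g(x)=x$ gives $\nu\le\sigma^2$.

## 3 SCE: An adaptive minimum variance control algorithm

Let $\delta\in(0,1)$, $L_t=\log(4(t+1)/\delta)$ and $\omega_t=1+6K^2L_t^2$. At all times the algorithm maintains
$$V_t=I+\sum_{s<t}\phi_s\phi_s',\qquad \hat\theta_t=V_t^{-1}\sum_{s<t}\phi_sy_{s+1},\qquad \beta_t^2=\omega_t\big(\log\det(\omega_tV_t)+2L_0\big).\tag{7}$$

***Exploration:*** There is a single exploratory phase. Let $\hat b_t=e_1'\hat\theta_t$ and $\operatorname{sgn}0=1$. Draw a fresh fair sign $\xi_t$ and apply
$$u_t=-\frac{\check\alpha_t'\psi_t}{\check b_t}+\xi_t,\qquad \check\theta_t=\binom{\check b_t}{\check\alpha_t}:=\hat\theta_t+\operatorname{sgn}(\hat b_t)\frac{V_t^{-1}e_1}{\|e_1\|_{V_t^{-1}}}.\tag{8}$$
Note that $|\check b_t|=|\hat b_t|+\|e_1\|_{V_t^{-1}}>0$.

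For a minimum phase parameter $\theta$, let $\Gamma(\theta)=\sum_{j\ge0}(\|h_j\|+\|k_j\|)$, computed with $\theta$ in place of $\theta^\star$. For other parameters let $\Gamma(\theta)=\infty$. Exploration runs for $t<\tau$, where
$$\tau=\inf\{t:\lambda_{\min}(V_t)\ge4,\ \epsilon_t\Gamma(\hat\theta_t)\le\tfrac15\},\qquad \epsilon_t=\frac{2(\beta_t+\|\hat\theta_t\|)}{\sqrt{\lambda_{\min}(V_t)}}.\tag{9}$$
Let $\mathcal B$ be the closed ball of radius $\epsilon_\tau$ about $\hat\theta_\tau$. Since $\Gamma(\hat\theta_\tau)\ge1/|\hat b_\tau|$, the first coordinate does not vanish on $\mathcal B$.

***Estimates:*** From $\tau$ onward, time is divided into episodes, each labelled by its starting time $n$. A new episode starts at the first $t$ with $t\ge2n$ or $\det V_t>2\det V_n$. Hence, throughout episode $n$, we have $t<2n$ and $V_n\preceq V_t\preceq2V_n$.

At the start of the episode, set
$$\mathcal K_n=\mathcal B\cap\{\theta:\|\theta-\hat\theta_n\|_{V_n}\le\beta_n+\|\hat\theta_\tau\|+\epsilon_\tau\},\tag{10}$$
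or $\mathcal K_n=\mathcal B$ if this set is empty. Let $P_n$ be the empirical law of $y_1,\dots,y_n$, and let $M_n=3n^{1/10}$. Choose a feasible $g_n$ whose value is within $1/n$ of
$$\inf\{P_ng^2:\ g\in\mathcal H(M_n),\ P_ng=0,\ P_n\dot g=1\}.\tag{11}$$
The centered identity function is feasible. Interpolating $\dot g$ linearly on a grid that contains the samples, and recentering, preserves the constraints. So on a sufficiently fine grid, a finite convex quadratic program produces $g_n$.

Two estimators are run, with responses $z^{(0)}_{t+1}=y_{t+1}$ and $z^{(1)}_{t+1}=g_n(y_{t+1})$. They start from $\bar\theta^{(i)}_\tau=\hat\theta_\tau$. For $t$ in episode $n$,
$$\theta_t^{(i)}=\arg\min_{\theta\in\mathcal K_n}\|\theta-\bar\theta_t^{(i)}\|_{V_t},\qquad \bar\theta_{t+1}^{(i)}=\theta_t^{(i)}+V_{t+1}^{-1}\phi_t\big(z^{(i)}_{t+1}-\phi_t'\theta_t^{(i)}\big).\tag{12}$$

***Exploitation:*** Let $\eta=1/(8K^2)$. Define probability weights and the mixed estimate by
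$$\pi_t^{(i)}\propto\exp\Big(-\eta\sum_{\tau\le s<t}(y_{s+1}-\phi_s'\theta_s^{(i)})^2\Big),\qquad \theta_t=\sum_{i=0,1}\pi_t^{(i)}\theta_t^{(i)}.\tag{13}$$
The input $u_t$ is the unique solution of $\phi_t'\theta_t=0$.

> **Algorithm 1: Score-based Certainty Equivalence (SCE)**
>
> **Input:** $p,q,K,\delta$.
>
> **If** $t<\tau$: apply (8).
>
> **Else:**
> 1. If an episode starts at $t$, compute (10) and (11).
> 2. Compute $\theta_t^{(0)},\theta_t^{(1)}$ and $\theta_t$ from (12) and (13).
> 3. Apply the input that solves $\phi_t'\theta_t=0$.

## 4 Regret Analysis

In Theorems 4.1 and 4.2, the constant $C$ depends only on $\theta^\star,\psi_0,p,q,K,c_1,\sigma$. The exponent $\kappa$ depends only on $p,q$.

### 4.1 Martingale Noise

**Theorem 4.1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, SCE satisfies, for all $T\ge2$,*
$$\mathcal R_T\le m\sigma^2\log T+C\sqrt{\log T\cdot\log\frac{2+\log T}{\delta}}+C\log^\kappa\frac4\delta.\tag{14}$$

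*Outline of Proof.* The rule (9) makes $\mathcal B$ so small that any sequence of estimates in it stabilizes the plant. The sets $\mathcal K_n$ then force $|r_t|$ and $\|\phi_t\|_{V_t^{-1}}$ to be of order $t^{-1/2}$, up to logarithmic factors. The weights (13) make the regret essentially no larger than the cumulative prediction error of either estimator. For estimator $0$, that error is at most about $\sigma^2\log\det V_T$. Only $m$ eigenvalues of $V_T$ grow faster than polylogarithmically. The full proof is in Appendix B. ∎

### 4.2 Independent Noise

**Theorem 4.2.** *Under Assumptions 1–3, with probability at least $1-\delta$, SCE satisfies, for all $T\ge1$,*
$$\mathcal R_T\le m\Lambda_T+C\sqrt{\Lambda_T\log\frac{2+\Lambda_T}{\delta}}+C\log^\kappa\frac4\delta.\tag{15}$$
*Moreover, $\Lambda_T/\log T\to1/\mathcal I$, where $1/\infty=0$.*

*Outline of Proof.* Since $r_t$ is small, $g_n(y_{t+1})$ acts as $r_t$ plus a noise of variance at most about $\nu(t^{1/10})$. However, this noise has a nonzero mean, because $g_n$ is centered only empirically. Bounding the effect of this mean term by term would give polynomial regret. We show instead that the prediction errors cancel over short blocks, which makes the total effect summable. See Appendices B and F. ∎

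**Corollary 4.3.** *On the event of Theorem 4.2:*

*(i) $\limsup\mathcal R_T/\log T\le d/\mathcal I$. This is strictly less than $d\sigma^2$ unless $P$ is Gaussian.*

*(ii) If $P$ has an atom, then $\sup_T\mathcal R_T\le C_P\log^\kappa(4/\delta)$, where $C_P$ also depends on $P$.*

*(iii) Suppose the support of $P$ has a finite endpoint $x_0$, and $P(|w-x_0|\le s)\ge cs^a$ for some $c>0$ and all small $s$. If $a<2$, the bound in (ii) holds. If $a=2$, then $\mathcal R_T=O(\log\log T)$.*

### 4.3 Lower Bound

**Theorem 4.4.** *Let the noise be i.i.d. with mean zero, finite variance and $\mathcal I<\infty$. Fix $b_1\neq0$, $\psi_0$ and any algorithm, which may be randomized and may know $b_1$ and $P$. For Lebesgue-almost every $\alpha$ satisfying Assumption 1, almost surely,*
$$\mathcal R_T\ge\frac d{\mathcal I}\log T-C_*\sqrt{\log T\,\log\log T}\qquad\text{for all large }T,\tag{16}$$
*where $C_*=3+d(d+4)/\mathcal I^2$.*

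*Outline of Proof.* Put a smooth prior on $\alpha$ and multiply the posterior by $e^{-\varepsilon\mathcal R_t}$. A suitable product of its mass and the determinant of its Fisher information does not increase on average. Small regret confines $\alpha$ to a small ellipsoid, and a Sobolev inequality limits the mass of that ellipsoid. See Appendix E. ∎

Thus, under Assumptions 1–3 and for almost every plant, SCE has $\mathcal R_T/\log T\to(p+q-1)/\mathcal I$ with probability at least $1-\delta$.

## 5 Examples

The table evaluates Theorem 4.2 and Corollary 4.3, with $\sigma^2$ equal to the noise variance. The first four rows show the leading term only. In every row, the benchmark of [1, 4, 6, 7] is $\sigma^2d\log T$.

| Noise law | Regret bound for SCE |
|---|---|
| Gaussian | $\sigma^2d\log T$ |
| Logistic | $(9/\pi^2)\,\sigma^2d\log T$ |
| Density $\cos^2(\pi x/2)$ on $[-1,1]$ | $\frac{3}{\pi^2-6}\,\sigma^2d\log T$ |
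| Laplace | $\frac12\sigma^2d\log T$ |
| Triangular | $O(\log\log T)$ |
| Uniform, truncated Gaussian, centered exponential | $O(1)$ |
| Finitely supported | $O(1)$ |

## 6 Conclusion

For independent noise, the optimal regret constant of MV control is $(p+q-1)/\mathcal I$. It can be attained without knowing the noise law, while retaining the constant $\sigma^2(p+q-1)$ for unbounded martingale noise.

As in [1], our upper bounds hold at a confidence level supplied to the algorithm. We have not optimized $C$ or $\kappa$, and we make no empirical claim about transients. Unlike PIECE, SCE does not clip its inputs. When $\mathcal I=\infty$ and $\Lambda_T\to\infty$, we do not determine the exact order of the optimal regret.

## References

[1] R. Singh, A. Mete, A. Kar, P. R. Kumar. Finite time regret bounds for minimum variance control of autoregressive systems with exogenous inputs. arXiv:2305.16974, 2023. See also: Finite time logarithmic regret bounds for self-tuning regulation, *ICML*, 2024.

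[2] K. J. Åström, B. Wittenmark. On self tuning regulators. *Automatica* 9, 1973.

[3] T. L. Lai. Asymptotically efficient adaptive control in stochastic regression models. *Adv. Appl. Math.* 7, 1986.

[4] T. L. Lai, C. Z. Wei. Asymptotically efficient self-tuning regulators. *SIAM J. Control Optim.* 25, 1987.

[5] L. Guo, H.-F. Chen. The Åström–Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers. *IEEE Trans. Automat. Control* 36, 1991.

[6] L. Guo. Convergence and logarithm laws of self-tuning regulators. *Automatica* 31, 1995.

[7] Z. Liu. Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831, 2026.

[8] A. Ch. Madhusudanarao, R. Singh. Logarithmic regret via passive change detection in piecewise-stationary self-tuning regulation. arXiv:2610.10250, 2026.

[9] A. S. Nemirovskii, Ya. Z. Tsypkin. On optimal algorithms of adaptive control. *Autom. Remote Control* 45, 1984.

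[10] P. J. Bickel. On adaptive estimation. *Ann. Statist.* 10, 1982.

[11] J.-P. Kreiss. On adaptive estimation in stationary ARMA processes. *Ann. Statist.* 15, 1987.

[12] D. D. Cox. A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.* 37, 1985.

[13] O. Y. Feng, Y.-C. Kao, M. Xu, R. J. Samworth. Optimal convex M-estimation via score matching. arXiv:2403.16688, 2024.

[14] I. A. Ibragimov, R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[15] R. Lozano, X.-H. Zhao. Adaptive pole placement without excitation probing signals. *IEEE Trans. Automat. Control* 39, 1994.

[16] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[17] T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10, 1982.

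[18] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[19] G. C. Goodwin, K. S. Sin. *Adaptive Filtering, Prediction and Control*. Prentice-Hall, 1984.

[20] J. Rissanen. Stochastic complexity and modeling. *Ann. Statist.* 14, 1986.

[21] I. Ziemann, H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.

[22] L. Nirenberg. On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa* 13, 1959.

[23] P. J. Huber. *Robust Statistics*. Wiley, 1981.

[24] B. Bercu, A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18, 2008.

[25] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.

---

## A Organization of the Appendix

Appendix B proves (14) and (15). It uses the estimates of Appendix C, which rest on the analysis of exploration in Appendix D. All three argue on an event $\mathcal G$ of probability at least $1-\delta$, constructed in Appendix G. The logical order is therefore G, D, C, B. Appendix E proves Theorem 4.4. Appendix F studies $\nu$ and proves Corollary 4.3.

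**Conventions.** For quantities attached to time $t$, both $X\lesssim Y$ and $X=\tilde O(Y)$ mean that $\|X\|\le CL_t^\kappa Y$ on $\mathcal G$. The letter $D$ denotes a quantity $CL_0^\kappa$ with $C,\kappa\ge1$. These constants may change from line to line, with the dependence stated in Section 4. We set $w_t=0$ for $t\le0$ and $r_t=0$ for $t<0$.

Since $L_t\le L_0(1+\log(t+1))$, the following hold for each fixed $c>0$:

- A series with terms $\tilde O((t+1)^{-1-c})$ has absolute sum at most $D$.
- A term $\tilde O(t^{-c})$ is below any prescribed positive constant once $t\ge D$.
- For $1\le t\le D$, we have $1\lesssim t^{-c}$.

Finally, put $\Phi(Y)=\sqrt{(1+Y)\log((2+Y)/\delta)}$ and $H=\sum_j\|h_j\|$. Let $\Pi$ be the orthogonal projection onto $S$.

## B Regret Analysis (Proofs)

Unmarked sums over $t$ run over $\tau\le t<T$. Define
$$x_t^{(i)}=\phi_t'(\theta^\star-\theta_t^{(i)}),\qquad \mathcal E_T^{(i)}=\sum_t(x_t^{(i)})^2,\qquad \zeta_{t+1}^{(i)}=z_{t+1}^{(i)}-r_t,\qquad \ell_t=\|\phi_t\|^2_{V_{t+1}^{-1}}.$$
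Proposition C.2 and Lemma D.2 give
$$|r_t|+|x_t^{(i)}|+\sqrt{\ell_t}\lesssim t^{-1/2}\quad(t\ge\tau),\qquad \mathcal R_\tau\le D.\tag{17}$$

### B.1 From regret to prediction error

**Lemma B.1.** *For $i=0,1$ and all $T$,*
$$\mathcal R_T\le\mathcal E_T^{(i)}+D+C\Phi(\mathcal R_T+\mathcal E_T^{(i)}+D).$$

*Proof.* Let $\Delta_t^{(i)}=\phi_t'\theta_t^{(i)}=r_t-x_t^{(i)}$, and let
$$c_t^{(i)}=(y_{t+1}-\Delta_t^{(i)})^2-y_{t+1}^2=(x_t^{(i)})^2-r_t^2-2w_{t+1}\Delta_t^{(i)}.$$
The control law gives $\sum_i\pi_t^{(i)}\Delta_t^{(i)}=0$. Therefore
$$\sum_i\pi_t^{(i)}c_t^{(i)}=\sum_i\pi_t^{(i)}(\Delta_t^{(i)})^2=:s_t\lesssim t^{-1}.$$

Put $W_T=\frac12\sum_i\exp(-\eta\sum_tc_t^{(i)})$. Then $W_\tau=1$ and $W_{t+1}/W_t=\sum_i\pi_t^{(i)}e^{-\eta c_t^{(i)}}$. For $t\ge D$ we have $\eta|c_t^{(i)}|\le1$. Using $e^{-x}\le1-x+x^2$ on $[-1,1]$, together with (17),
$$\log\frac{W_{t+1}}{W_t}\le-\eta s_t+4\eta^2w_{t+1}^2s_t+\tilde O(t^{-3/2})\le4\eta^2s_t(w_{t+1}^2-\mathbb E_tw_{t+1}^2)+\tilde O(t^{-3/2}).$$
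The last step uses $4\eta\,\mathbb E_tw_{t+1}^2\le1$. The times $t<D$ contribute at most $D$, so Lemma G.2(iii) gives $\log W_T\le D$.

Hence $-\sum_tc_t^{(i)}\le D$ for each $i$, which means
$$\mathcal R_T\le\mathcal E_T^{(i)}+D-2\sum_t\Delta_t^{(i)}w_{t+1}.$$
Apply Lemma G.2(iv), noting that $\sum_t(\Delta_t^{(i)})^2\le2\mathcal R_T+2\mathcal E_T^{(i)}$. ∎

### B.2 The centering error

Under Assumption 3, let $\mu_n=Pg_n$. Write $n(t)$ for the episode containing $t$.

**Lemma B.2.** *Under Assumption 3, $\big|\sum_t\mu_{n(t)}x_t^{(1)}\big|\le D$ for all $T$.*

*Proof.* Fix an episode $n$.

*Step 1: the estimates move slowly.* Let $t$ and $t+1$ belong to the episode. Since $\theta_t^{(i)}\in\mathcal K_n$ and projection is nonexpansive, (17) and Lemma C.3 give
$$\|\theta_{t+1}^{(i)}-\theta_t^{(i)}\|_{V_n}\le\sqrt{\ell_t}\,|x_t^{(i)}+\zeta^{(i)}_{t+1}|\lesssim n^{-2/5}.$$
Also $|\pi_{t+1}^{(1)}-\pi_t^{(1)}|\le\eta|c_t^{(0)}-c_t^{(1)}|\lesssim n^{-1/2}$, and $\|\theta_t^{(0)}-\theta_t^{(1)}\|_{V_n}\lesssim1$ by Proposition C.2. Therefore $\|\theta_{t+1}-\theta_t\|_{V_n}\lesssim n^{-2/5}$ as well.

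*Step 2: block sums of regressors.* Let $\mathcal T$ be a block of at most $\lceil n^{1/4}\rceil$ consecutive times in the episode, starting at $t_1$. Lemma G.2(ii) gives $\sum_{\mathcal T}\phi_t^\circ\lesssim n^{1/8}$.

After cancellation, $\sum_{\mathcal T}(r_{t-j}-r_t)$ has at most $2j$ terms, each with index at least $n-j$. By Proposition C.2(b), each term is $\lesssim\sqrt{(j+1)/n}$. Since $h_j$ decays geometrically, (5) yields
$$\sum_{\mathcal T}\phi_t=\sum_{\mathcal T}\phi_t^\circ+\Big(\sum_jh_j\Big)\sum_{\mathcal T}r_t+\tilde O(n^{-1/2}).\tag{18}$$

*Step 3: cancellation.* Let $\vartheta_t$ stand for either $\theta_t$ or $\theta_t^{(1)}$. By Step 1 and $\|\phi_t\|_{V_n^{-1}}\lesssim n^{-1/2}$,
$$\sum_{\mathcal T}|\phi_t'(\vartheta_t-\vartheta_{t_1})|\lesssim|\mathcal T|^2n^{-9/10}\lesssim n^{-2/5}.$$
Proposition C.2(a) gives $\|\Pi(\theta^\star-\vartheta_{t_1})\|\lesssim n^{-1/2}$ and $\|\theta^\star-\vartheta_{t_1}\|\le1/(2H)$. Since $\phi_t^\circ\in S$, (18) implies
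$$\Big|\sum_{\mathcal T}\phi_t'(\theta^\star-\vartheta_t)\Big|\le\frac12\Big|\sum_{\mathcal T}r_t\Big|+\tilde O(n^{-3/8}).$$
For $\vartheta_t=\theta_t$, the left side equals $|\sum_{\mathcal T}r_t|$, so this sum is $\lesssim n^{-3/8}$. Taking $\vartheta_t=\theta_t^{(1)}$ then gives $\sum_{\mathcal T}x_t^{(1)}\lesssim n^{-3/8}$.

*Step 4: summation.* Any initial part of the episode splits into at most $n^{3/4}+1$ blocks, and $\mu_n\lesssim n^{-2/5}$ by Lemma C.3. Its contribution is therefore $\lesssim n^{3/8-2/5}=n^{-1/40}$. At most $1+\log_2\det V_{2^{j+1}}\le CL_{2^j}$ episodes start in $[2^j,2^{j+1})$. The total is at most $C\sum_jL_{2^j}^\kappa2^{-j/40}\le D$. ∎

### B.3 Bounding the cumulative regret

We treat both theorems together. For Theorem 4.1, take $i=0$ and $\nu_t=\sigma^2$. For Theorem 4.2, take $i=1$ and $\nu_t=\nu(t^{1/10})$. Drop the index $i$, and write $\Lambda=\sum_{t=1}^T\nu_t/t$. Assumption 2 in the first case, and Lemma C.3 in the second, give
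$$\mathbb E_t\zeta_{t+1}^2\le\nu_t+\tilde O(t^{-3/10}),\qquad |\zeta_{t+1}|+(\mathbb E_t\zeta_{t+1}^4)^{1/4}\lesssim t^{1/10}.\tag{19}$$

**Lemma B.3.** *For all $T$, $\ \mathcal E_T\le m\Lambda+C\sqrt\Lambda+D+C\Phi(\mathcal E_T+D)$.*

*Proof.* Let $Q_t=\|\theta^\star-\theta_t^{(i)}\|_{V_t}^2$, so that $Q_\tau\le D$. Every $\mathcal K_n$ is convex and contains $\theta^\star$, so projection cannot increase the distance to $\theta^\star$. Expanding (12) gives
$$Q_{t+1}\le Q_t-x_t^2-2x_t\zeta_{t+1}+\ell_t(x_t+\zeta_{t+1})^2.$$
Since $\ell_t(x_t^2+2|x_t\zeta_{t+1}|)\lesssim t^{-7/5}$, summation yields
$$\mathcal E_T\le D-2\sum_tx_t\mathbb E_t\zeta_{t+1}-2\sum_tx_t(\zeta_{t+1}-\mathbb E_t\zeta_{t+1})+\sum_t\ell_t\zeta_{t+1}^2.$$

The first sum vanishes for $i=0$. For $i=1$ its terms are $\mu_{n(t)}x_t+\tilde O(t^{-7/5})$ by Lemma C.3, so Lemma B.2 bounds its modulus by $D$.

The second sum has modulus at most $C\Phi(\mathcal E_T+D)$, by (19) and Lemma G.2(iv).

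The third sum is at most $\sum_t\ell_t\nu_t+D$. This follows from (19) and from Lemma G.2(iii), applied to $\ell_t(\zeta_{t+1}^2-\mathbb E_t\zeta_{t+1}^2)$.

It remains to bound $\sum_t\ell_t\nu_t$. Since $\ell_s=1-\det V_s/\det V_{s+1}$, Proposition C.2(b) gives
$$\sum_{s=1}^t\ell_s\le\log\det V_{t+1}\le CL_0+\sum_{s=1}^t\Big(\frac ms+\frac{C}{s\log(s+1)}\Big).$$
The sequence $\nu_t\in[0,\sigma^2]$ is nonincreasing. Summation by parts and then Cauchy–Schwarz give
$$\sum_t\ell_t\nu_t\le D+m\Lambda+C\sum_{t=1}^T\frac{\nu_t}{t\log(t+1)}\le D+m\Lambda+C\sqrt\Lambda.\qquad∎$$

*Proof of (14) and (15).* For each $C$ there is a $C'$ such that $C\Phi(Y)\le Y/4+C'L_0$ for all $Y\ge0$. Lemma B.3 therefore gives $\mathcal E_T\le C\Lambda+D$, and Lemma B.1 then gives $\mathcal R_T\le C\Lambda+D$. Substituting these bounds back into the two lemmas,
$$\mathcal R_T\le m\Lambda+C\sqrt\Lambda+D+C\Phi(C\Lambda+D).$$
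Considering $\Lambda\ge D$ and $\Lambda<D$ separately, the right side is at most
$$m\Lambda+C\sqrt{\Lambda\log((2+\Lambda)/\delta)}+D.$$
For $i=1$ this is (15). For $i=0$, use $\Lambda\le\sigma^2(1+\log T)$ to obtain (14). ∎

## C Estimation Error

**Lemma C.1.** *For all $n$ and $x$, $\ n\|\Pi x\|^2\lesssim\|x\|^2+\sum_{t<n}(x'\phi_t^\circ)^2$.*

*Proof.* This is trivial for $n\le D$. For $0\le i<d$, put
$$v_i=\frac1n\sum_{t<n}w_{t-i}\phi_t^\circ\in S,\qquad s_i=\frac1n\sum_{t<n}w_{t-i}^2.$$
Expand $\phi_t^\circ$ as in (5). The terms with $j>i$ together form a martingale, and so does the term for each fixed $j<i$. Lemma G.2(iii) gives $v_i=s_ik_i+\tilde O(n^{-1/2})$. Applied to $w_{t+1}^2-\mathbb E_tw_{t+1}^2$, it also gives $s_i\ge c_1/2$ for $n\ge D$.

The $k_i$ span $S$, so $\max_i|x'v_i|\ge\|\Pi x\|/C$ for $n\ge D$. Finally, $n(x'v_i)^2\le s_i\sum_{t<n}(x'\phi_t^\circ)^2$ and $s_i\lesssim1$. ∎

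**Proposition C.2.** *Every $\mathcal K_n$ contains $\theta^\star$. Moreover:*

*(a) For $t$ in episode $n$ and every $\theta\in\mathcal K_n$,*
$$\|\theta-\theta^\star\|\le\frac1{2H},\qquad \|\theta-\theta^\star\|_{V_t}\lesssim1,\qquad \|\Pi(\theta-\theta^\star)\|+\|\phi_t\|_{V_t^{-1}}\lesssim t^{-1/2}.$$

*(b) For all $t\ge0$, $\ r_t\lesssim(t+1)^{-1/2}$ and $\log\det V_t\le m\log(t+1)+C\log L_t$.*

*Proof.* Membership of $\theta^\star$ and the first bound in (a) follow from Lemmas D.3 and G.2(i).

*Step 1: small gain.* For $t\ge\tau$ we have $r_t=\phi_t'(\theta^\star-\theta_t)$, with $\theta_t\in\mathcal K_{n(t)}$. Put $f_t=|r_t|$ for $t<\tau$, and $f_t=|(\theta^\star-\theta_t)'\phi_t^\circ|+C\rho^t$ for $t\ge\tau$. By (5),
$$|r_t|\le f_t+\sum_{j=0}^t\frac{\|h_j\|}{2H}|r_{t-j}|.$$
Choose $\bar\rho\in(\rho,1)$ with $\sum_j\|h_j\|\bar\rho^{-j}\le3H/2$. Multiplying by $\bar\rho^{-t}$ and taking running maxima gives
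$$|r_t|\le4\max_{s\le t}\bar\rho^{\,t-s}f_s.\tag{20}$$

*Step 2: polylogarithmic regret.* Since $\phi_t^\circ\lesssim1$, Lemma D.1 and (20) give $r_t\lesssim1$. Hence $\phi_t\lesssim1$, $\log\det V_t\lesssim1$ and $\beta_t\lesssim1$. Now (10) and $V_t\preceq2V_n$ give the second bound in (a). For $t\ge\tau$ it follows that
$$r_t^2\lesssim\|\phi_t\|^2_{V_t^{-1}}\le(1+\|\phi_t\|^2)\ell_t.$$
As $\tau\le D$ and $\sum_{s<t}\ell_s\le\log\det V_t$, we obtain $\mathcal R_t\lesssim1$. Young's convolution inequality in (5) then gives
$$\sum_{s<t}\|\phi_s-\phi_s^\circ\|^2\lesssim1.\tag{21}$$

*Step 3: pointwise bounds.* Lemma C.1 and (21) imply $t\|\Pi x\|^2\lesssim\|x\|_{V_t}^2$ for all $x$. This gives the bound on $\Pi(\theta-\theta^\star)$.

Consequently $f_t\lesssim(t+1)^{-1/2}$ for all $t$, where we use $\tau\le D$ for $t<\tau$. By (20) and (5), the same bound holds for $r_t$ and for $\phi_t-\phi_t^\circ$. Therefore
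$$|x'\phi_t|\le\|\Pi x\|\,\|\phi_t^\circ\|+\|x\|\,\|\phi_t-\phi_t^\circ\|\lesssim t^{-1/2}\|x\|_{V_t},$$
which completes (a).

Finally, take an orthonormal basis whose first $m$ vectors span $S$. In this basis, the first $m$ diagonal entries of $V_t$ are $\lesssim t+1$. The others are $\lesssim1$, by (21). Hadamard's inequality completes (b). ∎

**Lemma C.3.** *Let Assumption 3 hold, let $t$ lie in episode $n$, and let $\zeta_{t+1}=g_n(y_{t+1})-r_t$. Then $\mu_n\lesssim n^{-2/5}$, $\ \mathbb E_t\zeta_{t+1}=\mu_n+\tilde O(t^{-9/10})$, and (19) holds with $\nu_t=\nu(t^{1/10})$.*

*Proof.* We first show that, simultaneously for all locally Lipschitz $\chi$ with $|\dot\chi(x)|\le1+|x|$,
$$(P_n-P)\chi\lesssim n^{-1/2}.\tag{22}$$
Replacing $y_s$ by $w_s$ changes $P_n\chi$ by $\lesssim n^{-1}\sum_{s<n}|r_s|\lesssim n^{-1/2}$. The remaining error is at most $\int(1+|x|)|U(x)|\,dx$, where $U$ is the difference between the empirical and true distribution functions of the noise. For $|x|\le2KL_n$, (G4) gives $|U(x)|\le\sqrt{L_n/n}$. For larger $|x|$, (G1) gives $|U(x)|\le2e^{-|x|/K}$. This proves (22).

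If $g\in\mathcal H(M_n)$ is centered under $P$ or $P_n$, then $|g(x)|\lesssim M_n(1+|x|)$. For all such $g$, (22) gives
$$|(P_n-P)g|+|(P_n-P)\dot g|\lesssim n^{-2/5},\qquad (P_n-P)g^2\lesssim n^{-3/10}.\tag{23}$$
In particular, $\mu_n\lesssim n^{-2/5}$. Since $g_n$ and $r_t$ are $\mathcal F_t$-measurable, Taylor's formula gives
$$|\mathbb E_t\zeta_{t+1}-\mu_n|\le|P\dot g_n-1|\,|r_t|+M_nr_t^2\lesssim t^{-9/10}.$$
The growth bound on $g_n$ gives the second part of (19).

Now take any $g\in\mathcal H(M_n/2)$ with $Pg=0$, $P\dot g=1$ and $Pg^2\le\sigma^2$. For $n\ge D$ we have $P_n\dot g\ge1/2$, so $(g-P_ng)/P_n\dot g$ is feasible in (11). By (23),
$$Pg_n^2\le\frac{P_ng^2}{(P_n\dot g)^2}+\tilde O(n^{-3/10})\le Pg^2+\tilde O(n^{-3/10}).$$
Take the infimum over $g$. Since $M_n/2\ge t^{1/10}$, we get $Pg_n^2\le\nu(t^{1/10})+\tilde O(n^{-3/10})$. For $n<D$ this inequality follows from the growth bound. The first part of (19) now follows from
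$$|\zeta_{t+1}-g_n(w_{t+1})|\le2M_n|r_t|\lesssim n^{-2/5}.\qquad∎$$

## D Duration of the exploratory phase

**Lemma D.1.** *We have $\phi_t\lesssim1$ for $t<\tau$, and $\beta_t\lesssim1$ for $t\le\tau$.*

*Proof.* Fix a finite $T\le\tau$ and put $\gamma=\beta_T+\|\theta^\star\|+1$. Let $t<T$. By (G1) and Lemma G.2(i),
$$|w_{t+1}|\le\gamma,\qquad \|\check\theta_t-\theta^\star\|_{V_t}\le\gamma,\qquad \|\check\theta_t\|\le2\gamma,\qquad |b_1|\le|\hat b_t|+\gamma\|e_1\|_{V_t^{-1}}\le\gamma|\check b_t|.$$
Let $X_t=1+\|\psi_t\|_*$. Since (8) says that $\phi_t'\check\theta_t=\check b_t\xi_t$, we obtain
$$\|\phi_t\|\le C\gamma^2X_t,\qquad |r_t|\le\gamma\|\phi_t\|_{V_t^{-1}}+2\gamma.$$

For $A\ge1$, define $q_t\ge1$ by
$$q_t^2=\frac{1+\phi_t'V_t^{-1}\phi_t}{1+\phi_t'(V_t+AI)^{-1}\phi_t}.$$
Then $\|\phi_t\|_{V_t^{-1}}\le q_t(1+\|\phi_t\|/\sqrt A)$. By the matrix determinant lemma, the product telescopes:
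$$\prod_{t<T}q_t^2=\frac{(1+A)^{d+1}\det V_T}{\det(V_T+AI)}\le(1+A)^{d+1}.$$

Inserting these bounds into (4) gives
$$X_{t+1}\le q_t\big[(\rho+C\gamma^3/\sqrt A)X_t+C\gamma\big].$$
Take $A$ to be a large constant times $\gamma^6$, so that the inner coefficient is at most $(1+\rho)/2$. By induction, $X_t\le C\gamma\prod_{s<t}q_s$. Hence $\|\phi_t\|\le C\gamma^{3d+6}$ for all $t<T$.

Substituting this into (7) gives $\gamma^2\le CL_T^2(L_T+\log\gamma)\le CL_T^3\gamma$. So $\gamma\le CL_T^3$. Taking $T=t+1$ and $T=t$ proves the two claims. ∎

**Lemma D.2.** $\tau\le D$.

*Proof.* Order the coordinates of $\phi_t$ chronologically, with $y_s$ before $u_s$. Obtain $\iota_t$ from $\phi_t$ by replacing each $y_s$ with $w_s$ and each $u_s$ with $\xi_s$. For $n\le\tau$, put
$$G=\frac1n\sum_{t=p+q}^{n-1}\iota_t\phi_t'.$$
Lemma D.1 gives $G\lesssim1$.

Before the innovation $\iota_{t,i}$ is drawn, the coordinates $\phi_{t,j}$ with $j<i$ are determined, and so is $\phi_{t,i}-\iota_{t,i}$. The corresponding sums, stopped at $\tau$, are martingales. Lemma G.2(iii) gives
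$$G_{ij}\lesssim n^{-1/2}\quad(j<i),\qquad G_{ii}\ge\min(c_1,1)-\tilde O(n^{-1/2}).$$
Hence $\det G=\prod_iG_{ii}+\tilde O(n^{-1/2})\ge1/C$ for $D\le n\le\tau$, and so $G^{-1}\lesssim1$. By Cauchy–Schwarz, $n\|Gx\|^2\lesssim\|x\|_{V_n}^2$. Thus $n\lesssim\lambda_{\min}(V_n)$.

It follows that $\|\hat\theta_n-\theta^\star\|+\epsilon_n\lesssim n^{-1/2}$. The function $\Gamma$ is bounded near $\theta^\star$, because there $F$ remains a uniform contraction in $\|\cdot\|_*$. So if exploration lasts until a sufficiently large time $D$, both conditions in (9) hold at that time. ∎

**Lemma D.3.** *$\theta^\star\in\mathcal B$, and $\mathcal B$ has diameter at most $1/(2H)$.*

*Proof.* Let $v=\hat\theta_\tau-\theta^\star$. Lemma G.2(i), together with $\|\theta^\star\|\le\|\hat\theta_\tau\|+\|v\|$ and $\lambda_{\min}(V_\tau)\ge4$, gives $\|v\|\le\epsilon_\tau/2+\|v\|/2$. Hence $\theta^\star\in\mathcal B$.

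Consider the trajectory of the true plant with $\psi_0=0$, no noise, and $r_t=\mathbf 1\{t=0\}$. By (5), its regressor is $h_t$. The same inputs and outputs form a trajectory of the plant $\hat\theta_\tau$, with $r_t=\mathbf 1\{t=0\}+v'h_t$ and $w_{t+1}=-v'h_t$. Applying (5) to that plant and summing norms gives
$$H\le\Gamma(\hat\theta_\tau)(1+\epsilon_\tau H)\le\Gamma(\hat\theta_\tau)+H/5.$$
Thus $H\le\frac54\Gamma(\hat\theta_\tau)$, and so $2\epsilon_\tau H\le\frac12$. ∎

## E Lower bound on the regret

We condition on the algorithm's random seed. All bounds below are uniform in it. Given an output record $y=(y_1,\dots,y_T)$, both $u_t$ and $\psi_t$ are functions of $y_1,\dots,y_t$. Hence $r_t(\alpha)=b_1u_t+\alpha'\psi_t$ is affine in $\alpha$.

Since $\mathcal I<\infty$, the function $\varphi=\sqrt f$ is bounded and lies in the Sobolev space $W^{1,2}(\mathbb R)$. It satisfies $\int\varphi\dot\varphi=0$ and $4\int\dot\varphi^2=\mathcal I$.

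Give $\alpha$ a prior density $v_0^2$, with $v_0\in C_c^\infty(\mathbb R^d)$. For $\varepsilon>0$, define
$$v_{t+1}(\alpha)=v_t(\alpha)\,e^{-\varepsilon r_t(\alpha)^2/2}\,\varphi(y_{t+1}-r_t(\alpha)).$$
Then $v_T^2$ is the joint density of $(\alpha,y)$ multiplied by $e^{-\varepsilon\mathcal R_T}$. Each $v_t$ is a bounded, compactly supported element of $W^{1,2}(\mathbb R^d)$. For such a function $v$, put
$$Z(v)=\int v^2,\qquad J(v)=4\int\nabla v\nabla v',\qquad \Psi(v)=Z(v)^{1-d\gamma}(\det J(v))^\gamma,\qquad \gamma=\frac{\varepsilon}{\mathcal I+(d+4)\varepsilon}.$$
Compact support implies $J(v)\succ0$ unless $v=0$.

**Lemma E.1.** $\int\Psi(v_T)\,dy\le\Psi(v_0)$.

*Proof.* It suffices to prove $\int\Psi(v_{t+1})\,dy_{t+1}\le\Psi(v_t)$. Write $v=v_t$, $r=r_t$, $\psi=\psi_t$ and $J=J(v)$. The case $v=0$ is trivial, so by homogeneity we may assume $Z(v)=1$. Let
$$k(r)=e^{-\varepsilon r^2/2},\qquad z=Z(vk)\in(0,1],\qquad x=\psi'J^{-1}\psi.$$

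Integration by parts, together with $k\le1$ and $-k\ddot k\le\varepsilon k^2$, gives
$$J(vk)=4\int k^2\nabla v\nabla v'-4\psi\psi'\int v^2k\ddot k\preceq J+4\varepsilon z\psi\psi'.$$
The identities for $\varphi$ then give
$$\int Z(v_{t+1})\,dy_{t+1}=z,\qquad \int J(v_{t+1})\,dy_{t+1}\preceq J+(\mathcal I+4\varepsilon)z\psi\psi'.$$
As a function of $(Z,J)$, $\Psi$ is a weighted geometric mean of $Z$ and the concave function $(\det J)^{1/d}$. It is therefore concave, monotone and homogeneous of degree one. Jensen's inequality gives
$$\int\Psi(v_{t+1})\,dy_{t+1}\le\Psi(v)\,z^{1-d\gamma}\big(1+(\mathcal I+4\varepsilon)zx\big)^\gamma.\tag{24}$$

Next let $\chi(r)=\int_0^rk^2$. Since $|\chi(r)|\le|r|$, comparing derivatives shows that $\varepsilon\chi^2\le1-k^2$. Integration by parts in the direction $J^{-1}\psi$, followed by Cauchy–Schwarz, gives
$$zx=-2\int\chi(r)\,v\,\psi'J^{-1}\nabla v\le\sqrt{x(1-z)/\varepsilon}.$$
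Thus $\varepsilon zx\le1/z-1$. Bernoulli's inequality now gives $1+(\mathcal I+4\varepsilon)zx\le z^{-(\mathcal I+4\varepsilon)/\varepsilon}$. By the choice of $\gamma$, the powers of $z$ in (24) cancel. ∎

**Lemma E.2.** *For every set $E\subset\mathbb R^d$ of finite volume $|E|$, we have $\int_Ev^2\le C_d|E|^{2\gamma}\Psi(v)$, where $C_d$ depends only on $d$.*

*Proof.* Assume $v\neq0$. Let $\gamma_0=1/(d+4)>\gamma$ and $s=2/(1-2\gamma_0)$. The Gagliardo–Nirenberg inequality [22] states that, for $v\in W^{1,2}(\mathbb R^d)$,
$$\|v\|_s\le C_d\|v\|_2^{1-d\gamma_0}\|\nabla v\|_2^{d\gamma_0}.$$
A volume-preserving linear change of variables makes $J(v)$ a multiple of the identity. It leaves $\|v\|_s$, $Z$ and $\det J$ unchanged, and afterwards $\|\nabla v\|_2^2=\frac d4(\det J)^{1/d}$. Hölder's inequality therefore gives
$$\frac1Z\int_Ev^2\le C_d\big(|E|^2\det(J/Z)\big)^{\gamma_0}.$$
The left side is at most one, so it is bounded by its own power $\gamma/\gamma_0$. ∎

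*Proof of Theorem 4.4.* Let $G_T=\sum_{t<T}\psi_t\psi_t'$. For a fixed record with $G_T\succ0$, the set $\{\alpha:\mathcal R_T(\alpha)\le R\}$ lies in an ellipsoid of volume $C_dR^{d/2}(\det G_T)^{-1/2}$. On this set the joint density is at most $e^{\varepsilon R}v_T^2$. Under the joint law, Lemmas E.1 and E.2 give
$$\mathbb P\Big(\mathcal R_T\le R,\ \det G_T\ge(T/\log T)^d\Big)\le C(d,v_0)\,e^{\varepsilon R}\Big(\frac{R\log T}{T}\Big)^{d\gamma}.\tag{25}$$

For large $j$, choose
$$T_j=\lceil e^j\rceil,\qquad \varepsilon=\sqrt{\log j/j},\qquad R_j=dj/\mathcal I-(C_*-1)\sqrt{j\log j}.$$
Since $\varepsilon/\mathcal I-(d+4)\varepsilon^2/\mathcal I^2\le\gamma\le\varepsilon/\mathcal I$, the right side of (25) is $O(j^{-2})$. By the Borel–Cantelli lemma and Fubini's theorem, for almost every $\alpha$ with $v_0(\alpha)\ne0$, almost surely only finitely many of these events occur.

Fix such an $\alpha$ that satisfies Assumption 1 and has $m=d$. Let $\psi_t^\circ=\sum_{i<t}F^ie_1w_{t-i}$. By the ergodic theorem, almost surely,
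$$\frac1T\sum_{t<T}\psi_t^\circ\psi_t^{\circ\prime}\to\operatorname{Var}(w)\sum_{i\ge0}F^ie_1e_1'(F^i)'\succ0.$$
By (4), $\sum_{t<T}\|\psi_t-\psi_t^\circ\|^2\le C(1+\mathcal R_T)$. Hence, for large $j$, the inequality $\mathcal R_{T_j}\le R_j$ implies $G_{T_j}\succeq(T_j/C)I$. It therefore implies the determinant condition in (25).

It follows that $\mathcal R_{T_j}>R_j$ for all large $j$. Monotonicity of $\mathcal R_T$ gives (16). Countably many priors cover $\mathbb R^d$, which completes the proof. ∎

## F Properties of $\nu$

We use Huber's characterization [23, Chapter 4, Theorem 4.2]. For every law $P$, the Fisher information, finite or not, equals
$$\mathcal I=\sup\{(P\dot g)^2/Pg^2:\ g\in C_c^1(\mathbb R),\ Pg^2>0\}.$$

**The limit.** By mollification, the supremum may be taken over $C_c^\infty$. If such a $g$ has $P\dot g\neq0$, then $g/P\dot g$ belongs to $\mathcal H(M)$ for all large $M$. Hence $\lim\nu(M)\le1/\mathcal I$.

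Conversely, let $g\in\mathcal H(M)$ have $Pg=0$ and $P\dot g=1$. Multiply it by smooth cutoffs tending to one, and use dominated convergence. This gives $Pg^2\ge1/\mathcal I$. Thus $\nu(M)\downarrow1/\mathcal I$, and so $\Lambda_T/\log T\to1/\mathcal I$. This completes Theorem 4.2.

Corollary 4.3(i) follows from the Cramér–Rao inequality $1/\mathcal I\le\operatorname{Var}(w)$, in which equality holds only for Gaussian laws.

**Atoms.** Suppose $P\{x_0\}=p_0>0$. For $s\le1$, take $\dot g(x)=(s-|x-x_0|)_+$. Then $g\in\mathcal H(1)$, its oscillation is $s^2$, and $P\dot g\ge p_0s$. Normalizing gives $\nu(1/(p_0s))\le s^2/p_0^2$. So $\Lambda_T$ is bounded, and (15) gives Corollary 4.3(ii).

**Edges.** By reflection, assume $w\ge x_0$ almost surely. Take $g(x)=-1/(s+x-x_0)$ for $x\ge x_0$, extended linearly to the left. Then
$$P\dot g=Pg^2=Z_s:=\int_0^\infty\frac{2P(w\le x_0+x)}{(s+x)^3}\,dx.$$
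For small $s$ and some $c'>0$, we have $Z_s\ge c's^{a-2}$ if $a<2$, and $Z_s\ge c'\log(1/s)$ if $a=2$. Once $s\le1$ and $Z_s\ge2$, the function $g/Z_s$ lies in $\mathcal H(s^{-3})$. Therefore $\nu(s^{-3})\le1/Z_s$.

Thus $\Lambda_T$ is bounded when $a<2$, and is $O(\log\log T)$ when $a=2$. With (15), this proves Corollary 4.3(iii). ∎

## G Useful Results

The following lemma combines the supermartingale of [24] with the method of mixtures, as used in [16].

**Lemma G.1.** *Let $X_{t+1}$ be vector martingale differences with finite conditional second moments. Put*
$$S_T=\sum_{t<T}X_{t+1},\qquad U_T=I+\sum_{t<T}\big(X_{t+1}X_{t+1}'+\mathbb E_tX_{t+1}X_{t+1}'\big).$$
*With probability at least $1-\delta'$, for all $T$, $\ \|S_T\|^2_{U_T^{-1}}\le\log\det U_T+2\log(1/\delta')$.*

*Proof.* For all real $x$, $e^{x-x^2/2}\le1+x+x^2/2$. Hence $\exp(\lambda'S_T-\frac12\lambda'(U_T-I)\lambda)$ is a supermartingale for each vector $\lambda$. Its average over $\lambda\sim N(0,I)$ is $(\det U_T)^{-1/2}\exp(\frac12\|S_T\|_{U_T^{-1}}^2)$. Apply Ville's maximal inequality. ∎

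Let $\mathcal G$ be the event on which all of the following hold.

- **(G1)** $|w_t|\le2KL_t$ for all $t\ge1$.
- **(G2)** Lemma G.1 holds for $X_{t+1}=\phi_tw_{t+1}$, with $\delta'=\delta/4$.
- **(G3)** For each $s\ge1$, Lemma G.1 holds for $w_s,w_{s+1},\dots$, with $\delta'=\delta/(8(s+1)^2)$.
- **(G4)** If Assumption 3 holds, then for all $n$ the empirical distribution function of $w_1,\dots,w_n$ is uniformly within $\sqrt{L_n/n}$ of the true one.
- **(G5)** Lemma G.1 holds, with $\delta'=\delta/(4N_0)$, for each scalar martingale to which Lemma G.2(iii) or (iv) is applied.

The martingales in (G5) occur in Lemmas B.1, B.3, C.1 and D.2, and in the proof of part (iv) below. Vector martingales are treated coordinatewise, and their total number $N_0$ depends only on $p,q$. They are defined on the whole probability space, with increments set to zero outside the relevant phase.

Markov's inequality bounds the failure probability of (G1) at time $t$ by $2e^{-2L_t}$. The Dvoretzky–Kiefer–Wolfowitz inequality [25] bounds the probability of a uniform deviation above $x$ by $2e^{-2nx^2}$, which gives the same bound for (G4). Thus (G1), (G3) and (G4) each fail with probability at most $\delta/8$, and $\mathbb P(\mathcal G)\ge1-\delta$.

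**Lemma G.2.** *The following hold on $\mathcal G$. Parts (iii) and (iv) refer to the martingales in (G5).*

*(i) $\|\hat\theta_t-\theta^\star\|_{V_t}\le\beta_t+\|\theta^\star\|$ for all $t$.*

*(ii) Any sum of $k$ consecutive noise terms with indices at most $t$ is $\lesssim\sqrt k$.*

*(iii) If $X_{t+1}^2+\mathbb E_tX_{t+1}^2\lesssim1$, then $S_n\lesssim\sqrt n$. If this quantity is $\lesssim(t+1)^{-1-c}$ for a fixed $c>0$, then $\sup_n|S_n|\le D$.*

*(iv) Let $v_t\lesssim t^{-1/2}$ be $\mathcal F_t$-measurable. Let $\chi_{t+1}$ be martingale differences with*
$$\mathbb E_t\chi_{t+1}^2\le\sigma^2+\tilde O(t^{-3/10}),\qquad |\chi_{t+1}|+(\mathbb E_t\chi_{t+1}^4)^{1/4}\lesssim t^{1/10}.$$
*Then $|\sum_tv_t\chi_{t+1}|\le C\Phi(\sum_tv_t^2+D)$ for all $T$, with sums over $\tau\le t<T$.*

*Proof.* For (i), consider the martingale in (G2). By (G1) and $\mathbb E_sw_{s+1}^2\le2K^2$, we have $U_t\preceq\omega_tV_t$. Hence $\|S_t\|_{V_t^{-1}}\le\beta_t$. Now use $\hat\theta_t-\theta^\star=V_t^{-1}(S_t-\theta^\star)$ and $V_t\succeq I$.

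Parts (ii) and (iii) follow by inserting the stated bounds into Lemma G.1.

For (iv), write
$$U_T=1+2\sum_tv_t^2\,\mathbb E_t\chi_{t+1}^2+\sum_tv_t^2(\chi_{t+1}^2-\mathbb E_t\chi_{t+1}^2).$$
In the last sum, the squared increments and their conditional expectations are $\lesssim t^{-8/5}$. Part (iii) bounds this sum by $D$. Hence $U_T\le2\sigma^2\sum_tv_t^2+D$, and Lemma G.1 gives the claim. ∎
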